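# Top-k Hierarchical Classification on a Tree Is Learnable Exactly When Every Flattening Is

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a top-k hierarchical classifier can be learned from noisy examples. The taxonomy is a countable tree of finite depth $D$, the costs decrease strictly with depth, and the learner must match the best member of a given family under every distribution. We prove that this is possible with $K$ guesses if and only if every flat problem obtained by cutting the tree is learnable with $K$ guesses. It is not enough to check each depth separately. If depth $d$ requires $k_d$ guesses, the hierarchy requires at most $1+\sum_d(k_d-1)$ guesses, and this number is attained on infinite taxonomies. We also prove that, up to logarithms, the optimal expected excess loss of a learnable family is either of order $n^{-1/2}$ or at most of order $1/n$, and we give a combinatorial criterion that separates the two cases. Neither criterion depends on the costs. The results concern sample size, not computation time.

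## Introduction

A top-k classifier returns a short list of classes. When the classes are unrelated, it is known which families of classifiers can be learned with such lists. For one guess, the answer is given by the DS dimension (Daniely and Shalev-Shwartz 2014; Brukhim et al. 2022), and for several guesses by its list version (Charikar and Pabbaraju 2023). Nearly optimal sample sizes were obtained recently (Cohen et al. 2025; Hanneke et al. 2026; Pabbaraju 2026; Li et al. 2026). Related characterizations cover list regression (Pabbaraju and Sarmasarkar 2025) and multioutput prediction (Raman, Subedi, and Tewari 2023).

A hierarchical classifier receives partial credit when its answer shares an ancestor with the correct class (Cesa-Bianchi et al. 2005). Oh (2017) combined the two settings. He defined the top-k hierarchical loss and computed the optimal list from given class probabilities. His experiments suggested that the list and the hierarchy cannot be handled separately, and he left open the design of a learning method for the combined loss.

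We ask when any learning method can succeed, with no model for the class probabilities. Oh's staffing application shows why the flat theory does not settle this. A benchmark classifier may find the correct specialty for some positions and only the correct job role for others. The learner does not know which case it faces, so one list must protect nodes at several depths. Lower bounds are also affected, because a learner that misses a job role may recover the loss by guessing several specialties under another role.

We make three contributions. First, we prove that a hierarchy is learnable exactly when all of its flattenings are, and we give a learner whose guarantee does not involve the number of classes (Theorems 1 and 2). Second, we find the exact worst-case number of guesses that a hierarchy requires, given the numbers required by its levels (Theorem 3). Third, we determine which learnable families admit a fast rate (Theorem 4). The hierarchy can act in either direction. It can make learning impossible when every level is learnable, and it can improve the rate from $n^{-1/2}$ to nearly $1/n$.

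## Top-k Hierarchical Learning Problem

Inputs come from a countable set. The taxonomy is a rooted tree with countably many nodes. Its leaves, called classes, all have depth $D$. A node counts as its own ancestor, and $y_d$ is the ancestor of $y$ at depth $d$. A *list* is a finite nonempty set of classes. It *covers* the ancestors of its classes.

Fix costs $1=c_1>\dots>c_D>c_{D+1}=0$. Put $\delta_d=c_d-c_{d+1}$ and $\delta=\min_d\delta_d$. The loss of Oh (2017) can be written as

$$\mathrm{err}(S,y)=\sum_{d=1}^D\delta_d\,\mathbb 1\{S\text{ does not cover }y_d\}.\tag{1}$$

A level with $\delta_d=0$ would contribute nothing and could be deleted. For a node $u$ at depth $d$, write $c(u)=c_{d+1}$.

Let $\mathcal H$ be a nonempty family of maps from inputs to lists. Single-valued classifiers are a special case. Let $R(h)=E\,\mathrm{err}(h(X),Y)$. A possibly randomized learner receives $n$ independent examples and returns any classifier $\hat h$ whose lists have at most $K$ classes. Define

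$$\mathcal E_n(K)=\inf_{\text{learners}}\ \sup_{\text{distributions}}\Big(E\,R(\hat h)-\inf_{h\in\mathcal H}R(h)\Big).$$

The family is *learnable with $K$ guesses* if $\mathcal E_n(K)\to0$.

An *antichain* is a set of nodes none of which is an ancestor of another. A *cut* is an antichain that contains an ancestor of every class. The *flattening* at a cut $A$ is the depth-one problem obtained by replacing each class with its ancestor in $A$. Each level of the tree is a cut.

For inputs $\mathbf x=(x_1,\dots,x_m)$, with repetitions allowed, let $\mathcal H[\mathbf x]$ be the set of node sequences $(u_1,\dots,u_m)$ for which some $h\in\mathcal H$ has $h(x_i)$ covering $u_i$ for every $i$. In any set of sequences, a *line in direction $i$* is a maximal subset whose members agree outside coordinate $i$. A *$K$-pseudo-cube* is a finite nonempty set of sequences in which every line has at least $K+1$ members. We use three dimensions.

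- $\mathrm{DS}_K(A)$ is the supremum of $m$ such that some $\mathcal H[\mathbf x]\cap A^m$ contains a $K$-pseudo-cube. For single-valued classifiers, it is the usual list DS dimension of the flattening at $A$.
- $\mathrm{lev}_K$ is the maximum of $\mathrm{DS}_K(A)$ over the $D$ levels.
- $\mathrm{box}_K$ is the supremum of $m$ such that some $\mathcal H[\mathbf x]$ contains a product of $m$ antichains of size $K+1$.

We use the following result from the flat theory. It is Theorem 1 of Pabbaraju (2026) combined with the orientation and compactness statements in that paper, which build on Hanneke et al. (2026).

**Lemma 1.** *Let $V$ be a set of sequences of length $m$ over any alphabet. Suppose that no projection of $V$ to more than $a$ coordinates contains a $K$-pseudo-cube. Then one can assign at most $K$ symbols to each line so that every $v\in V$ has at most $a$ directions $i$ in which $v_i$ is not assigned to its line.*

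## Learnability

Throughout, $C$ denotes an absolute constant and $\Lambda=\ln(2KDn)$.

**Theorem 1.** *The following are equivalent.*

1. *$\mathcal H$ is learnable with $K$ guesses.*
2. *Every flattening of $\mathcal H$ is learnable with $K$ guesses.*
3. *$\mathrm{DS}_K(A)$ is finite for every cut $A$.*
4. *$\mathrm{lev}_K$ and $\mathrm{box}_K$ are finite.*

*If they fail, then $\mathcal E_n(K)\ge\delta/(K+1)$ for every $n$.*

**Theorem 2.** *If $a=1+\mathrm{lev}_K$ and $b=1+\mathrm{box}_K$ are finite, then*

$$\mathcal E_n(K)\le C\left(\sqrt{\frac{Kb\Lambda}{n}}+\frac{a\Lambda^2}{n}\right).$$

This bound in expectation has the same form as the flat high-probability bound that Pabbaraju (2026) proved optimal up to logarithms. Given the two dimensions, the depth enters only through $\Lambda$.

We prove $1\Rightarrow3\Rightarrow4$, and then Theorem 2, which gives $4\Rightarrow1$. Applying $1\Leftrightarrow3$ to each flattening gives $2\Leftrightarrow3$.

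### Necessity

We first construct noise under which the learner cannot gain by choosing a better class below a node than the benchmark does. The construction is related to the equilibrium vectors of ultrametric matrices (Martínez, Michon, and San Martín 1994).

**Lemma 2.** *Let $\mathcal Y'$ be a finite set of classes, and let $v$ be an ancestor of one of them at depth $j\ge1$. There are $G(v)\in[\delta_j,c_j]$ and a distribution $\nu_v$ on the classes of $\mathcal Y'$ below $v$ for which*

$$r_v(S)=E_{y\sim\nu_v}\sum_{d\ge j}\delta_d\,\mathbb 1\{S\text{ covers }y_d\}$$

*satisfies $r_v(\{z\})\le G(v)$ for every class $z$, with equality for every $z\in\mathcal Y'$ below $v$.*

*Proof.* If only one class of $\mathcal Y'$ lies below $v$, take its point mass and $G(v)=c_j$. Otherwise proceed recursively, letting $v'$ range over the children of $v$ that are ancestors of a class in $\mathcal Y'$. Put

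$$\gamma=\Big(\sum_{v'}1/G(v')\Big)^{-1},\qquad \nu_v=\sum_{v'}\frac{\gamma}{G(v')}\,\nu_{v'},\qquad G(v)=\delta_j+\gamma .$$

A class $z$ below $v'$ receives $\delta_j+\gamma\,r_{v'}(\{z\})/G(v')$. Any other class receives at most $\delta_j$. Finally, $\gamma\le c_{j+1}$. ∎

If $S$ has no class below $v$, then $r_v(S)=0$. If it has $k\ge1$ such classes, a union bound at the depths greater than $j$ gives

$$r_v(S)\le\delta_j+k\big(G(v)-\delta_j\big)\le G(v)\big(1+(k-1)(1-\delta)\big).\tag{2}$$

Moreover, if a list $S^*\subseteq\mathcal Y'$ covers the parent of $v$, then

$$E_{y\sim\nu_v}\big[\mathrm{err}(S,y)-\mathrm{err}(S^*,y)\big]\ge G(v)\,\mathbb 1\{S^*\text{ covers }v\}-r_v(S).\tag{3}$$

*Proof of $1\Rightarrow3$.* Suppose that $\mathrm{DS}_K(A)=\infty$. Take a $K$-pseudo-cube $W\subseteq\mathcal H[\mathbf x]\cap A^m$ and a witness $h_w\in\mathcal H$ for each $w\in W$. Let $\mathcal Y'$ be the union of the lists $h_w(x_i)$.

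Draw $w\in W$ with probability proportional to $\prod_i1/G(w_i)$. Generate each example by choosing a uniform index $i$ and returning $x_i$ with a class drawn from $\nu_{w_i}$. We reveal all indices, which can only help the learner.

Suppose that the test index $i$ is absent from the training sample. Condition on the indices and on the other coordinates of $w$. The learner's list is then independent of $w_i$. The node $w_i$ ranges over an antichain of $e\ge K+1$ nodes $v$, with probabilities $1/(ZG(v))$, where $Z\le e/\delta$. Each guess lies below at most one of these nodes. By (2) and (3), the expected excess over $h_w$ is at least

$$\frac{e-K}{Z}\ge\frac{\delta}{K+1}.$$

The test index appears in training with probability at most $n/m$, and the excess is always at least $-1$. Letting $m\to\infty$ gives $\mathcal E_n(K)\ge\delta/(K+1)$. ∎

*Proof of $3\Rightarrow4$.* There are finitely many levels, so $\mathrm{lev}_K$ is finite. Suppose that $\mathrm{box}_K=\infty$, and fix a witnessing product of each dimension $m$.

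Mark each non-root node independently with probability $1/2$. Let $A$ be the cut formed by the highest marked nodes and the classes with no marked ancestor. A given antichain of size $K+1$ lies in $A$ with probability at least $p=2^{-D(K+1)}$. Hence, for each $m$, with probability at least $p/2$ at least $pm/2$ factors of the $m$-th product lie in $A$. By the reverse Fatou lemma, some outcome $A$ has this property for infinitely many $m$. The product of those factors is a $K$-pseudo-cube, so $\mathrm{DS}_K(A)=\infty$. ∎

### Sufficiency

The learner first restricts each input to a small menu of nodes. This step applies the label reduction of Cohen et al. (2025) to each level.

**Lemma 3.** *From $2n$ examples one can construct ancestor-closed sets $M(x)$, containing the root and at most $q=KD^2n^2+1$ nodes, such that for every $h\in\mathcal H$ and every $d$,*

$$\Pr\big(h(X)\text{ covers }Y_d,\ Y_d\notin M(X)\big)\le Ca\ln^2(2n)/n .$$

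*The probability includes the construction of $M$.*

*Proof.* Fix $d$, and replace each label by its ancestor at depth $d$. Put $L=\lfloor\log_2n\rfloor+1$ and $k=(2a-1)L$. We may assume $k\le n/2$, since otherwise the bound is trivial.

For each sequence of $2a$ inputs, apply Lemma 1 to the depth-$d$ sequences in $\mathcal H[\mathbf x]$. Given a sequence $s$ of $2a-1$ examples and an input $x$, insert $x$ at each of the $2a$ possible positions. Let $f_s(x)$ be the union of the symbols assigned to the resulting lines, where a nonexistent line contributes nothing.

Consider a nonempty collection of examples whose labels are covered by $h$, and draw $2a$ of them independently and uniformly. By Lemma 1, some position is missed with probability at most $1/2$. Thus some $f_s$ contains the labels of at least half of the collection. By repetition, a union of $L$ such functions contains every label covered by $h$ among the first $n$ examples.

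Let $\mathcal F$ consist of all unions built in this form from $k$-tuples of the first $n$ examples. Then $|\mathcal F|\le n^k$, and $|f(x)|\le Kn$ for $f\in\mathcal F$. For a fixed tuple of indices, consider the set of examples whose label is covered by $h$ but omitted by $f$. The probability that this set has mass above $\epsilon$ and contains none of the other training examples is at most $e^{-\epsilon n/2}$. A union bound and integration give a member $f^*\in\mathcal F$ for which the expected mass is at most $2(k\ln n+1)/n$.

Now process the other $n$ examples $(x_t,u_t)$. At time $t$, draw $f_t\in\mathcal F$ with probability proportional to $2^{\sum_{j<t}\rho_j(f)}$, where

$$\rho_t(f)=\mathbb 1\Big\{u_t\in f(x_t)\setminus\bigcup_{j<t}f_j(x_t)\Big\}.$$

The total weight is multiplied at time $t$ by one plus the conditional mean of $\rho_t(f_t)$. Hence

$$\ln2\cdot E\sum_t\rho_t(f^*)\le k\ln n+E\sum_t\rho_t(f_t).$$

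The last term is at most one, because $E\rho_t(f_t)$ is the expected probability mass newly captured by $f_t$. Each $E\rho_t(f^*)$ is at least the expected mass captured by $f^*$ but not by $\bigcup_{t\le n}f_t$. That expected mass is therefore at most $(k\ln n+1)/(n\ln2)$.

Take the union of the $f_t$ over all $t$ and $d$, and add all ancestors and the root. ∎

Let $u_h(x,y)$ be the deepest ancestor of $y$ that belongs to $M(x)$ and is covered by $h(x)$. Put $g_h(x,y)=c(u_h(x,y))$. Since $\sum_d\delta_d=1$,

$$E\,g_h(X,Y)\le R(h)+Ca\Lambda^2/n.\tag{4}$$

It remains to compete with the functions $g_h$ for a fixed menu. We produce lists by systematic sampling (Madow 1949). For a measure $\mu$ on classes, $\mu(v)$ denotes the mass below $v$.

**Lemma 4.** *Let $p\ge0$ be a finitely supported function on nodes whose sum over every antichain is at most $K$. There is a finitely supported measure $\mu$ of total mass at most $K$ with $\mu(v)\ge p(v)$ for all $v$. For any finitely supported $\mu$ of total mass at most $K$, a random list of at most $K$ classes covers each $v$ with probability at least $\min\{1,\mu(v)\}$.*

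*Proof.* Work upward from the leaves. Whenever the mass below $v$ is less than $p(v)$, add the difference to a class below $v$. By induction, the mass below $v$ after this step is the largest sum of $p$ over an antichain in its subtree. This proves the first claim.

For the second, place intervals of lengths $\mu(y)$ consecutively in $[0,K)$, in depth-first order. Draw $\theta$ uniformly from $[0,1)$, and select the classes whose intervals meet $\theta+\mathbb Z$. If none does, select any class. The classes below $v$ occupy one interval of length $\mu(v)$, which gives the claim. ∎

Suppose for now that inputs $x_1,\dots,x_n$ are known in advance and their labels arrive in order. We use a potential that counts shattered products. Such potentials appear in Alon et al. (2021), and Pabbaraju (2026) uses one to construct flat fractional lists. To handle the hierarchy, we truncate each label at a random depth whose law is determined by the costs.

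A *box* consists of a set of rounds and an antichain of $K+1$ nodes of $M(x_i)$ for each of these rounds $i$. A subfamily $U\subseteq\mathcal H$ *shatters* the box if every choice of one node per round is covered by a member of $U$. Let $s_t(U)$ count the shattered boxes that use only rounds $i\ge t$. The empty box counts when $U\neq\emptyset$.

At round $t$, let $U_v=\{h\in U:h(x_t)\text{ covers }v\}$ for $v\in M(x_t)$, and let $U_v=\emptyset$ otherwise. Every antichain $A$ satisfies

$$\sum_{v\in A}s_{t+1}(U_v)\le K\,s_t(U).\tag{5}$$

Indeed, a box shattered by exactly $r\ge1$ of the subfamilies $U_v$ is shattered by $U$, and so are its $\binom r{K+1}$ extensions to round $t$ by these nodes. Now use $r\le K\big(1+\binom r{K+1}\big)$.

The algorithm tracks the distribution of a random subfamily $U$. Its expectations are taken over the earlier depths $J$.

> **Algorithm K-Box**
>
> **Input:** $x_1,\dots,x_n$, the menu $M$, the costs, and $\eta>0$
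> **Initialize:** $U\leftarrow\mathcal H$
> **for** $t=1$ **to** $n$ **do**
>  $\Phi_t\leftarrow E\,s_t(U)$
>  $p_t(v)\leftarrow E\,s_{t+1}(U_v)/\Phi_t$ for each node $v$
>  output the list given by Lemma 4 for $p_t$, and observe the class $y$
>  let $J$ be independent, with $\Pr(J\le d)=e^{-\eta c_{d+1}}$ for $0\le d\le D$
>  $U\leftarrow U_{y_J}$
> **end for**

*Proof of Theorem 2.* By (5), Lemma 4 applies. The function $p_t$ is at most one and is nonincreasing along each path. Given the observed class $y$, let $Z\in\{0,\dots,D\}$ be independent of $J$, with $\Pr(Z\ge d)=p_t(y_d)$ for $d\ge1$. By (1), the expected loss $\ell_t$ of the output is at most $E\,c_{Z+1}$. Hoeffding's lemma gives

$$\frac{\Phi_{t+1}}{\Phi_t}=E\,p_t(y_J)\le\Pr(J\le Z)=E\,e^{-\eta c_{Z+1}}\le e^{-\eta\ell_t+\eta^2/8}.$$

A fixed $h$ survives round $t$ with probability exactly $e^{-\eta g_h(x_t,y)}$. Thus $\Phi_{n+1}\ge e^{-\eta\sum_tg_h}$, where $\Phi_{n+1}$ is the probability that the final subfamily is nonempty. Also,

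$$\ln\Phi_1\le b\ln(1+nq^{K+1})=:\Gamma=O(Kb\Lambda).$$

Taking $\eta=\sqrt{8\Gamma/n}$ yields $\sum_t\ell_t\le\sum_tg_h+\sqrt{n\Gamma/2}$.

To obtain a classifier, take $n$ fresh examples and a uniform round $t$. On a test input $x$, replace $x_t$ by $x$ and return the output of round $t$. That output uses only the labels of earlier rounds. The replacement preserves the law of the sample, so the expected risk is $E\sum_t\ell_t/n$. Together with (4), this proves the bound for $3n$ examples. Adjusting $C$ proves it for all sample sizes, and Theorem 1 follows. ∎

## Number of Guesses

Let $K^*$ be the least number of guesses with which $\mathcal H$ is learnable, and let $k_d$ be the corresponding number for the flattening at level $d$. By Theorem 1, $K^*$ is the supremum of these numbers over all cuts. In particular, it does not depend on the costs.

### Single Selection Case ($K=1$)

If every level is learnable with one guess, one can follow the levels' predictions downward until two of them disagree. The result is a single path. The next theorem makes this argument precise and shows that $K^*=1$ exactly when every $k_d=1$.

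### Multiple Selection Case ($K>1$)

With several guesses per level, the consistent predictions form a subtree whose branches may end at different depths. We call a node with no child in the subtree a *tip*. Each tip needs its own guess.

**Theorem 3.** *If all $k_d$ are finite, then*

$$\max_dk_d\le K^*\le1+\sum_{d=1}^D(k_d-1).$$

*For all positive integers $k_1,\dots,k_D$, the upper bound is attained by a family of single-valued classifiers on a countable taxonomy.*

*Proof.* The lower bound follows from Theorem 1. Let $K$ be the claimed upper bound, and let $a_d$ be the finite value of $\mathrm{DS}_{k_d}$ at level $d$. Fix a cut $A$ and a $K$-pseudo-cube $W\subseteq\mathcal H[\mathbf x]\cap A^m$. For each $d$ and each set $I$ of coordinates, apply Lemma 1, with $k_d$ symbols, to the depth-$d$ sequences on the inputs indexed by $I$.

Consider the line of $W$ through $w$ in direction $i$. For each $d$, let $I$ consist of $i$ and the coordinates $j\ne i$ where $w_j$ has depth at least $d$. The depth-$d$ ancestors of these $w_j$ specify a line, to which at most $k_d$ nodes are assigned. Keep a node if all of its non-root ancestors are assigned in this way.

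The kept nodes depend only on the line of $W$, and they form a subtree. It has at most $k_d$ tips at its deepest level $d$ and at most $k_d-1$ at each other level. Hence it contains at most $K$ nodes of $A$. It follows that $w_i$ is not kept for at least a fraction $1/(K+1)$ of the pairs $(w,i)$.

For fixed $w$ and $d$, the set $I$ is the same for all $i$ such that $w_i$ has depth at least $d$. Level $d$ therefore rejects at most $a_d$ of these coordinates. Thus $m\le(K+1)\sum_da_d$, and Theorem 1 gives $K^*\le K$.

For attainment, we use labels that identify the classifier, as in Daniely et al. (2015). Take a path $v_0,\dots,v_D$ from the root. Give $v_{d-1}$ another $k_d-1$ children, called side nodes. Let $A$ consist of all side nodes and $v_D$, so that $|A|=K$.

The inputs are the positive integers. Let $\phi$ range over the maps from inputs to $A$ that equal $v_D$ at all but finitely many inputs. Below each side node of depth less than $D$, attach a separate path to depth $D$ for each $\phi$. Let $h_\phi(x)$ be $\phi(x)$ if that node is a class. Otherwise, let it be the end of the path for $\phi$ below $\phi(x)$.

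At level $d$, the node $v_d$ and its $k_d-1$ siblings can be chosen freely at any finite set of inputs, so at least $k_d$ guesses are needed. Every other node at that level identifies $\phi$. A $k_d$-pseudo-cube must use such a node in some coordinate, and a line through that member in any other direction would be a singleton. Thus the dimension is at most one, and $k_d$ guesses suffice.

Finally, $A^m\subseteq\mathcal H[(1,\dots,m)]$ for every $m$, so the cut $A$ requires $K$ guesses. ∎

## Slow and Fast Rates

A *tie* is a pair $(A,B)$ of distinct sets of $K$ nodes such that $A\cup B$ is an antichain and the two sets have the same set of proper ancestors. Let $\mathrm{tie}_K$ be the supremum of $m$ for which there are inputs $\mathbf x$ and ties $(A_1,B_1),\dots,(A_m,B_m)$ with

$$\prod_iA_i\subseteq\mathcal H[\mathbf x]\qquad\text{and}\qquad\prod_iB_i\subseteq\mathcal H[\mathbf x].$$

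**Theorem 4.** *Suppose that $\mathcal H$ is learnable with $K$ guesses. If $\mathrm{tie}_K=\infty$, then*

$$\frac{\delta^2}{64K\sqrt n}\le\mathcal E_n(K)=O\Big(\sqrt{(\ln n)/n}\Big),$$

*where the implied constant depends on $\mathcal H$, $K$ and $D$. If $\mathrm{tie}_K<\infty$, then*

$$\mathcal E_n(K)\le C\left(a+\frac{K^3(b+\mathrm{tie}_K)}{\delta^2}\right)\frac{\Lambda^2}{n}.$$

*The second case holds whenever $K>K^*$.*

The first upper bound is Theorem 2. The last assertion follows from $\mathrm{tie}_K\le\mathrm{box}_{K-1}$ and Theorem 1. We prove the two remaining bounds.

### Unbounded Ties

Take $m$ ties as in the definition. Fix a witness for every member of the two products, and apply Lemma 2 to the classes that these witnesses use on $\mathbf x$. Put $\epsilon=\delta/\sqrt n$.

A fair coin decides whether $F_i=A_i$ for all $i$ or $F_i=B_i$ for all $i$. Given the coin, draw $w_i\in A_i\cup B_i$ independently with probabilities

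$$\pi_i(v)=\frac{1+\epsilon\,\mathbb 1\{v\in F_i\}}{Z_i\,G(v)},\qquad Z_i\le\frac{4K}{\delta}.$$

Generate examples from $w$ as in the proof of $1\Rightarrow3$. The parent of $w_i$ is an ancestor of a node of $F_i$. Hence one witness covers the parent of every $w_i$, and covers $w_i$ itself whenever $w_i\in F_i$. We compare the learner with this witness.

Condition on the training and test indices, and suppose that they are all distinct. Given the coin, the list $S$ at the test index $i$ is independent of $w_i$. We bound $\sum_v\pi_i(v)r_v(S)$ by (2). The first guess below a node of $F_i$ contributes at most $(1+\epsilon)/Z_i$. Every other guess contributes at most $1/Z_i$, since $(1+\epsilon)(1-\delta)\le1$. On the other hand, $\sum_{v\in F_i}\pi_i(v)G(v)=K(1+\epsilon)/Z_i$. By (3), the expected excess is at least

$$\frac{\epsilon\delta}{4K}\,\Pr(S\text{ does not cover all of }F_i).$$

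No list of $K$ classes covers both $A_i$ and $B_i$. The probability above is therefore at least the smallest error of a test for the coin.

The training labels are independent given the coin, and each has likelihood ratio between $(1+\epsilon)^{-2}$ and $(1+\epsilon)^2$. Each thus has Hellinger affinity at least $1-\epsilon^2/2$, and the whole sample has affinity at least $1/2$. By Le Cam's inequality, the testing error is at least one quarter of the squared affinity, hence at least $1/16$.

The probability of a repeated index tends to zero as $m\to\infty$. This proves the lower bound. ∎

### Bounded Ties

The main step shows that two lists without a tie can be merged into one random list that beats their average wherever their losses differ.

**Lemma 5.** *Let $\alpha$ and $\beta$ be finite nonempty ancestor-closed sets. Suppose that neither contains an antichain of size $K+1$, and that there is no tie $(A,B)$ with $A\subseteq\alpha$ and $B\subseteq\beta$. Put $\sigma=\delta^2/(16K)$. There is a random list $S$ of at most $K$ classes such that, for every class $y$ and all ancestors $u\in\alpha$ and $u'\in\beta$ of $y$,*

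$$E\,\mathrm{err}(S,y)\le\frac{c(u)+c(u')}2-\sigma\,\mathbb 1\{u\ne u'\}.$$

*Proof.* For each tip of $\alpha$ and each tip of $\beta$, put mass $1/2$ on a class below it. The resulting measure $\mu_0$ has total mass at most $K$. It gives at least $1$ to each *common* node, meaning a node of $\alpha\cap\beta$, and at least $1/2$ to each node of $\alpha\cup\beta$.

Call a node of $\alpha\cup\beta$ a *fork* if it is not common but its parent is. A fork is *thin* if exactly one tip lies in its subtree. Every other fork has $\mu_0$-mass at least $1$.

Assign demand $1$ to each common node and demand $1/2+1/(4K)$ to the tip of each thin fork. We claim that every antichain has total demand at most $K$. Consider an antichain of nodes with positive demand, and replace each of these tips by its fork. The result is an antichain with $s$ common nodes, $t_\alpha$ forks in $\alpha$ and $t_\beta$ forks in $\beta$. We have $s+t_\alpha\le K$ and $s+t_\beta\le K$. This proves the claim if there is no fork.

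Suppose that there is a fork and that both inequalities are equalities. Let $A$ and $B$ be the parts of the antichain in $\alpha$ and in $\beta$. Every proper ancestor $v$ of a node of $A$ is common. Since $B$ is a maximum antichain of $\beta$, the node $v$ is comparable with a node of $B$. Since $A\cup B$ is an antichain, $v$ must be a proper ancestor of that node. By symmetry, $(A,B)$ is a tie, which is excluded.

Thus $s+(t_\alpha+t_\beta)/2\le K-1/2$. As $t_\alpha+t_\beta\le2K$, the claim follows.

Lemma 4 gives a measure $\mu_1$ that meets the demands. Put $\theta=\delta/4$, and draw $S$ from $(1-\theta)\mu_0+\theta\mu_1$ by Lemma 4. Common nodes are covered with probability one.

We may assume that $u$ and $u'$ are the deepest ancestors of $y$ in $\alpha$ and $\beta$, since any other choice increases the average cost by at least $\delta/2\ge\sigma$. If $u=u'$, the assertion is immediate. Otherwise suppose that $u$ is deeper. The gain over the average cost is at least

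$$\sum_d\delta_d\Big(\Pr(S\text{ covers }y_d)-\frac12\Big),$$

where the sum runs from the child of $u'$ on the path to $y$ down to $u$. The first of these nodes is a fork. If it is thin, every bracket is at least $\theta/(4K)$, and the gain is at least $\sigma$. If it is not thin, the first bracket is at least $1/2-\theta$ and the others are at least $-\theta$. The gain is then at least $\delta/2-\theta\ge\sigma$. ∎

We next show that few merged lists suffice for all pairs of benchmarks. The menu $M$ is fixed.

**Lemma 6.** *For any $2n$ inputs there is a set $\mathcal F$ of sequences of random lists, each list having at most $K$ classes, such that $\ln|\mathcal F|\le CK^2(b+\mathrm{tie}_K)\Lambda^2$ and the following holds. For any labels and any $h,h'\in\mathcal H$, some $f\in\mathcal F$ has expected loss*

$$\ell_f\le\frac{g_h+g_{h'}}2-\sigma(g_h-g_{h'})^2\tag{6}$$

*at each of the $2n$ examples.*

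*Proof.* At coordinate $t$, use the alphabet of ordered pairs of comparable nodes of $M(x_t)$. Let $V$ be the set of sequences whose first entries and second entries each form a member of $\mathcal H[\mathbf x]$.

For a set of pairs, let $\alpha$ consist of the root and the ancestors of the first entries, and define $\beta$ from the second entries. Call the set *good* if Lemma 5 applies to $\alpha$ and $\beta$. An *obstruction* is a minimal set that is not good. Singletons are good, so an obstruction has between $2$ and $2K$ members.

For $U\subseteq V$, let $s(U)$ count the products of obstructions that are contained in coordinate projections of $U$. The empty product counts when $U\ne\emptyset$. In a product counted by $s(V)$, at most $\mathrm{box}_K$ coordinates have an antichain of size $K+1$ in $\alpha$. The same holds for $\beta$, and at most $\mathrm{tie}_K$ coordinates have a tie. Therefore

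$$s(V)\le(1+2nq^{4K})^{2b+\mathrm{tie}_K}.$$

Fix a coordinate $t$, and let $U_z$ consist of the members of $U$ with entry $z$ there. For an obstruction $O$ at this coordinate,

$$\sum_{z\in O}s(U_z)\le(|O|-1)\,s(U).$$

Indeed, each product counted on the left avoids coordinate $t$, and one that is counted $|O|$ times extends by $O$. Consequently, the set

$$Q_t=\Big\{z:\ s(U_z)>\Big(1-\frac1{2K}\Big)s(U)\Big\}$$

contains no obstruction and is good.

Given $z\in V$, start with $U=V$ and scan the coordinates. If $z_t\in Q_t$, output $Q_t$. Otherwise output $\{z_t\}$ and replace $U$ by $U_{z_t}$. Since $z$ stays in $U$, there are at most $2K\ln s(V)$ replacements. Their positions and symbols determine the output. Hence there are at most $(1+2nq^2)^{2K\ln s(V)}$ output sequences.

Form $\mathcal F$ by replacing each good set with its list from Lemma 5. The pairs $(u_h,u_{h'})$ at the $2n$ examples form a member of $V$, and the corresponding $f$ satisfies (6). ∎

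*Proof of the fast rate.* We select from $\mathcal F$ by a two-step rule in the style of Audibert (2007), with an offset analysis as in Liang, Rakhlin, and Sridharan (2015). Bousquet and Zhivotovskiy (2021) used a related midpoint argument for abstention.

Take $2n$ fresh examples and construct $\mathcal F$ from their inputs. Group the examples into $n$ pairs. In each pair, a fair coin selects a training example, and the other is held out. Let $\hat g$ minimize the training sum among the functions $g_h$. The minimum exists because these functions take finitely many values. Put $\lambda=\sigma/6$, and let $\hat f\in\mathcal F$ minimize

$$\sum_{\rm train}\big[\ell_f+2\lambda(\ell_f-\hat g)^2\big].$$

Fix $h$, and write $g=g_h$ and $\Delta=\hat g-g$. By (6), some $f\in\mathcal F$ has $\ell_f=(\hat g+g)/2-\zeta$ with $\sigma\Delta^2\le\zeta\le1$ at every example. In particular, $(\ell_f-\hat g)^2\le2\zeta+\Delta^2/2$. Hence

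$$\begin{aligned}
\sum_{\rm train}\big[\ell_{\hat f}-g+\lambda(\ell_{\hat f}-g)^2\big]
&\le\sum_{\rm train}\big[\ell_{\hat f}+2\lambda(\ell_{\hat f}-\hat g)^2-g+2\lambda\Delta^2\big]\\
&\le\sum_{\rm train}\big[\Delta/2-(1-4\lambda)\zeta+3\lambda\Delta^2\big]\le0.
\end{aligned}\tag{7}$$

The last step uses $\sum_{\rm train}\Delta\le0$ and $(1-4\lambda)\sigma\ge3\lambda$.

Now condition on the $2n$ examples, and fix $f\in\mathcal F$. Let $e$ and $e'$ be the values of $\ell_f-g$ on the training and held-out members of a pair. Put $\xi=e'-e-\lambda e^2$. The quantity $e^2+e'^2$ does not depend on the coin, and

$$E\xi=-\frac\lambda2(e^2+e'^2),\qquad\xi^2\le5(e^2+e'^2).$$

The inequality $\exp(x)\le1+x+x^2$ for $x\le1$ gives $E\exp(\lambda\xi/10)\le1$. Since the coins are independent,

$$E\max_{f\in\mathcal F}\sum_{\rm pairs}\xi\le\frac{10\ln|\mathcal F|}{\lambda}.$$

Together with (7), this bounds the expected held-out sum of $\ell_{\hat f}-g$ by $60\ln|\mathcal F|/\sigma$.

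The procedure never reads a held-out label. To classify a test input, substitute it into a uniformly chosen held-out position and run the procedure. The expected risk is the expected held-out average. Lemma 6 and (4) give the claimed bound with $4n$ examples, and adjusting $C$ completes the proof of Theorem 4. ∎

## Comparison with Flat Classification

Table 1 collects three examples in which the hierarchy changes the answer.

**Table 1: Flat and hierarchical learning of the same family**

| Family | Flat loss | Hierarchical loss |
|---|---|---|
| Theorem 3 with all $k_d=2$ | 2 guesses at every level | $D+1$ guesses |
| The same with infinite depth | 2 guesses at every level | no finite number suffices |
| Two job roles, $K=2$ | rate $n^{-1/2}$, up to logarithms | rate $O((\ln n)^2/n)$ |

The first example has infinitely many classes when $D\ge2$, and such a gap requires this. On a fixed finite taxonomy, finite $\mathrm{DS}_K$ at the leaves limits the number of class sequences to $K^m$ times a polynomial in $m$ (Hanneke et al. 2026). A $K$-pseudo-cube at any cut needs at least $(K+1)^m$ of them, so $K^*=k_D$. On finite taxonomies, the gap appears in the sample size instead. Restricting the example to $m$ inputs gives a finite tree on which every level has $\mathrm{DS}_2\le1$. Yet the proof of $1\Rightarrow3$ gives $\mathcal E_n(D)\ge\delta/(D+1)-2n/m$.

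For the second example, let the classes be infinite paths in a countable tree, and let $c_d$ decrease strictly to zero.

**Corollary.** *With infinite depth, $\mathcal H$ is learnable with $K$ guesses if and only if $\mathrm{DS}_K(A)$ is finite for every cut $A$ of bounded depth.*

*Proof.* Truncation at depth $j$ changes the loss by at most $c_{j+1}$, so sufficiency follows from Theorem 1 by letting $j\to\infty$. The recursion in Lemma 2 terminates for any finite set of paths. The proof of $1\Rightarrow3$ therefore applies to a cut of depth at most $j$, with $\min_{d\le j}\delta_d$ in place of $\delta$. ∎

Continue the construction of Theorem 3 indefinitely with $k_d=2$, using the infinite central path in place of $v_D$. Every level is learnable with two guesses. The cut formed by $v_j$ and the first $j$ side nodes requires $j+1$ guesses, so no finite number suffices for the hierarchy.

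The third example has one input and two job roles with two specialties each. The family has two members, and each lists both specialties of one role. Let $K=2$. No member covers non-root nodes of both roles, so every cut has $\mathrm{DS}_2\le1$.

Under the flat loss, the two lists form a tie. Repeating the input gives $\mathrm{tie}_2=\infty$. In the hierarchy, the two lists have different proper ancestors, and in every tie one of the two sets meets both roles. A product with such a factor and at least one other factor contains a sequence that neither member covers. Thus $\mathrm{tie}_2\le1$, and the fast rate holds for every $0<c_2<1$.

## Conclusion

We have characterized learnability under the top-k hierarchical loss on trees of finite depth. The problem is learnable exactly when every flattening is. Levels suffice for one guess, whereas cuts of mixed depth can raise the required number of guesses to $1+\sum_d(k_d-1)$. The excess loss stays bounded away from zero below the required number and is at most of order $1/n$, up to logarithms, above it. At that number, ties decide whether the fast rate persists.

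Several issues remain open. Our learners count shattered products and are not claimed to be computationally efficient. Our bounds are in expectation, and we have not optimized the logarithms or the dependence of the fast rate on $K$ and $\delta$. Finally, Lemmas 2, 4 and 5 all use the tree structure, so directed acyclic graphs with infinitely many classes will require other arguments.

## References

Alon, N.; Hanneke, S.; Holzman, R.; and Moran, S. 2021. A theory of PAC learnability of partial concept classes. In *FOCS*.

Audibert, J.-Y. 2007. Progressive mixture rules are deviation suboptimal. In *Advances in Neural Information Processing Systems*.

Bousquet, O., and Zhivotovskiy, N. 2021. Fast classification rates without standard margin assumptions. *Information and Inference* 10(4).

Brukhim, N.; Carmon, D.; Dinur, I.; Moran, S.; and Yehudayoff, A. 2022. A characterization of multiclass learnability. In *FOCS*.

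Cesa-Bianchi, N.; Gentile, C.; Tironi, A.; and Zaniboni, L. 2005. Incremental algorithms for hierarchical classification. In *Advances in Neural Information Processing Systems*.

Charikar, M., and Pabbaraju, C. 2023. A characterization of list learnability. In *STOC*.

Cohen, A.; Erez, L.; Hanneke, S.; Koren, T.; Mansour, Y.; Moran, S.; and Zhang, Q. 2025. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659.

Daniely, A., and Shalev-Shwartz, S. 2014. Optimal learners for multiclass problems. In *COLT*.

Daniely, A.; Sabato, S.; Ben-David, S.; and Shalev-Shwartz, S. 2015. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research* 16.

Hanneke, S.; Meng, Q.; Moran, S.; and Shaeiri, A. 2026. An optimal Sauer lemma over k-ary alphabets. Preprint.

Li, X.; Han, A.; Jiang, J.; and Gao, J. 2026. Optimistic rates for multiclass PAC learning. arXiv:2608.10869.

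Liang, T.; Rakhlin, A.; and Sridharan, K. 2015. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*.

Madow, W. G. 1949. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20(3).

Martínez, S.; Michon, G.; and San Martín, J. 1994. Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM Journal on Matrix Analysis and Applications* 15(1).

Oh, S. 2017. Top-k hierarchical classification. In *AAAI*.

Pabbaraju, C. 2026. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

Pabbaraju, C., and Sarmasarkar, S. 2025. A characterization of list regression. In *ALT*.

Raman, V.; Subedi, U.; and Tewari, A. 2023. A characterization of multioutput learnability. arXiv:2301.02729.
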